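# Recovering Networks from Their CIS Relationship Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Motif statistics are often estimated by a random walk on the CIS relationship graph $G^{(k)}$, whose vertices are the connected induced $k$-node subgraphs (CISes) of a network $G$. We ask how much of $G$ survives when the vertices of $G^{(k)}$ are stripped of their names. We classify all isomorphisms between $k$-node CIS relationship graphs of connected networks, for every $k\ge2$. Each one either renames nodes or passes to complements, and the second kind occurs only on at most $2k$ nodes. This bound is tight, and the case $k=2$ is Whitney's theorem on line graphs. The proof gives a polynomial-time reconstruction algorithm. As an application, connected triangle-free networks with at least $\max\{2k+1,4k-5\}$ nodes are isomorphic whenever their CIS relationship graphs are.

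## 1. Introduction

Small connected subgraphs are a standard tool for comparing social and biological networks. To sample them, Wang et al. [1] introduced the *CIS relationship graph* $G^{(k)}$, in which two $k$-node CISes are adjacent when they share $k-1$ nodes. Their methods SRW, PSRW and MSS are all random walks on such graphs, and later theory has studied how quickly these walks mix [2]. A more basic question seems not to have been asked:

> *Does the unlabeled graph $G^{(k)}$ determine the network?*

The unlabeled graph is what one eventually learns from a walk whose log replaces each CIS by an opaque identifier.

The graph $G^{(2)}$ is the line graph of $G$. Whitney [3] proved that, for connected graphs with at least five nodes, every isomorphism of line graphs comes from a bijection of nodes. His setting is special because the edges at a node form a clique in the line graph. For larger $k$, the CISes containing a node can be at distance $k-1$ from each other, and no clique identifies them. The existing reconstruction results for $k\ge3$ [4, 5] assume that the node set of every CIS is given.

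We show that these node sets can themselves be recovered:

*If a connected network has more than $2k$ nodes, every isomorphism from its $k$-node CIS relationship graph to that of another connected network is induced by a unique bijection of nodes.*

Nothing is assumed about degrees or cycles, and $k$ may grow with the network. We also describe all isomorphisms for smaller networks. The proof uses triangles of $G^{(k)}$ to recognize the steps at which a node enters a CIS from one particular direction. It then uses distances in a double cover to recognize which directions belong to the same node.

Section 2 states the problem and Section 3 develops the solution. Section 4 shows that the result is tight. Section 5 applies it to recovering edges, and Section 6 discusses earlier work. Proofs are in the Appendix.

## 2. Problem Formulation

Fix $k\ge2$. Throughout, $G$ and $H$ are finite, simple, connected, undirected graphs with more than $k$ nodes, and $n=|V(G)|$. We say *nodes* for $G$ and *vertices* for $G^{(k)}$.

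A set of nodes is *connected* if it induces a connected subgraph. A CIS is a connected set of $k$ nodes, and $C^{(k)}(G)$ is the family of CISes. We write $s+y$ and $s-x$ for adding and deleting a node. The graph $G^{(k)}$ has vertex set $C^{(k)}(G)$, with $s,t$ adjacent when $|s\cap t|=k-1$. It is connected [1].

An *arc* is an ordered pair $(s,t)$ of adjacent vertices, with *tail* $s$ and *head* $t$. Its *entering node* is the element of $t\setminus s$. A node is *fixed* if it belongs to every CIS, and *free* otherwise. Every node lies in some CIS and $G^{(k)}$ is connected, so the free nodes are exactly the entering nodes of arcs. Let $F(G)$ be the set of fixed nodes.

Two kinds of bijection $\phi:C^{(k)}(G)\to C^{(k)}(H)$ are automatically isomorphisms from $G^{(k)}$ to $H^{(k)}$.

- The map $\phi$ is *induced* if $\phi(s)=\sigma(s)$ for a bijection $\sigma:V(G)\to V(H)$.
- The map $\phi$ is *complementing* if $\phi(s)=F(H)\cup\sigma(V(G)\setminus s)$ for a bijection $\sigma$ between the free nodes of $G$ and those of $H$.

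The problem is to decide whether there are any other isomorphisms, and to compute $C^{(k)}(G)$, up to renaming nodes, from $k$ and the unlabeled graph $G^{(k)}$.

## 3. Reconstruction Methods

We identify entering nodes in three stages and then state the main theorem. Table I collects the notation.

**Table I. Notation**

| Symbol | Meaning |
|---|---|
| $N(s)$, $N(y)$ | nodes outside $s$ with a neighbor in $s$; neighbors of the node $y$ |
| $X(s)$ | neighbors of the vertex $s$ in $G^{(k)}$ |
| $A(y)$ | CISes $s$ with $y\in N(s)$ |
| $g=(y,P)$ | a gate: a node $y$ and one of its sides $P$ |
| $\Gamma_g$ | the double cover of $G^{(k)}$ defined by $g$ |

### 3.1 Distances and triangles

The unlabeled graph shows which CISes are disjoint.

**Theorem 1.** *In any graph, connected or not, two CISes $s,t$ intersect if and only if their distance in the CIS relationship graph is less than $k$. If $v\in s\cap t$, they are joined by a walk through subsets of $s\cup t$ in which the intersection of any two consecutive sets is connected and contains $v$.*

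A common neighbor of adjacent vertices $s,t$ either contains $s\cap t$ or is contained in $s\cup t$. So every triangle has one of two types. It is *lower* if its three sets share $k-1$ nodes, and *upper* if their union has $k+1$ nodes.

Call an assignment of these two types to the triangles a *consistent typing* if it obeys the following rules, which refer only to the unlabeled graph.

- **(T1)** Two triangles with a common edge have the same type exactly when their four vertices form a clique.
- **(T2)** If $X(s)$ induces a disconnected graph, every triangle through $s$ is lower.

A CIS $s$ is a *corridor* if it induces a path, each node of $N(s)$ has just one neighbor in $s$, that neighbor is an end of the path, and both ends occur in this way.

**Theorem 2.** *The true typing is consistent. If another consistent typing exists, it reverses the type of every triangle, and $G$ has no corridor.*

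### 3.2 Gates

Fix a node $y$, and consider the hypergraph whose hyperedges are the sets $s\cap N(y)$ for $s\in A(y)$. Its node set is the union of these hyperedges. The node sets of its components are the *sides* of $y$. Each $s\in A(y)$ meets exactly one side.

A *gate* is a pair $(y,P)$ in which $P$ is a side of $y$. The gate of an arc consists of its entering node and the side met by its tail. Every gate belongs to some arc, by Lemma A.1 in the Appendix.

Call two arcs *linked* if they have the same head and span a lower triangle, or have the same tail and span an upper triangle.

**Theorem 3.** *Two arcs have the same gate if and only if a chain of linked arcs joins them.*

**Remark:** A node may have several gates. If $G$ is a cycle and $k+2\le n<2k$, each node has two. In this example $G^{(k)}$ has no triangles and all CISes intersect, so neither of the tools above pairs the gates.

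### 3.3 Double covers

For a gate $g$, define a graph $\Gamma_g$ on $C^{(k)}(G)\times\mathbb Z_2$. For every edge $st$ of $G^{(k)}$ and every $i$, join $(s,i)$ to $(t,i+1)$ if one of the arcs $(s,t),(t,s)$ has gate $g$. Otherwise join $(s,i)$ to $(t,i)$.

Arcs $(s,t)$ and $(s',t')$ *face each other in $\Gamma_g$* if they have lifts $(\tilde s,\tilde t)$ and $(\tilde s',\tilde t')$ whose distances in $\Gamma_g$ satisfy

$$
\operatorname{dist}(\tilde t,\tilde t')<k,\qquad
\operatorname{dist}(\tilde s,\tilde t')\ge k,\qquad
\operatorname{dist}(\tilde t,\tilde s')\ge k. \tag{1}
$$

Infinite distances are allowed.

**Theorem 4.** *(a) Arcs that face each other in some $\Gamma_g$ have the same entering node.*

*(b) If two arcs have the same entering node and different gates $g,g'$, they face each other in $\Gamma_g$.*

**Remark:** The proof shows that $\Gamma_g$ is itself the CIS relationship graph of a double cover of $G$. Thus Theorem 1 applies to it.

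### 3.4 The isomorphism theorem

**Theorem 5.** *Every isomorphism $\phi:G^{(k)}\to H^{(k)}$ is induced or complementing. If it is complementing, then*

$$|V(G)|=2k-|F(H)|\qquad\text{and}\qquad |V(H)|=2k-|F(G)|.$$

*If $G$ has more than $2k$ nodes, then $\phi$ is induced by a unique bijection $V(G)\to V(H)$.*

### 3.5 The reconstruction algorithm

**Algorithm 1.** The input is $k$ and a connected unlabeled graph $\Gamma$ with at least two vertices. Solve (T1) and (T2), which are linear equations modulo 2. Reject if there are more than two solutions. For each solution, carry out these steps.

1. Partition the arcs into the classes generated by links.
2. For each class $g$ from Step 1, build $\Gamma_g$ and find the pairs of arcs that face each other. Then merge the classes joined by such pairs.
3. Create a symbol for each merged class. Take $\Gamma$ without the edges underlying that class, and give the symbol to every vertex whose component contains a head of an arc in the class.
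4. Add the same new symbols to all vertices to bring their sets to size $k$. Output the family if this is possible, the sets are distinct, and two sets share $k-1$ symbols exactly when their vertices are adjacent.

**Theorem 6.** *Algorithm 1 runs in time polynomial in $k$ and the size of $\Gamma$, and outputs at most two families. If $\Gamma\cong G^{(k)}$, one of them is $C^{(k)}(G)$ up to renaming nodes.*

## 4. Tightness

1) **The bound $2k$.** The CISes of the star $K_{1,2k-1}$ consist of its center and $k-1$ leaves. Their complements are all the $k$-subsets of the leaves. Hence

$$K_{1,2k-1}^{(k)}\cong K_{2k-1}^{(k)}.$$

These networks have $2k$ and $2k-1$ nodes, so no isomorphism between their CIS relationship graphs is induced. For $k=2$ they are Whitney's exceptional pair, the claw and the triangle.

2) **The conclusion.** For $k\ge3$, deleting a matching from $K_n$ leaves every $k$-set connected, as noted in [4, 5]. So the bijection in Theorem 5 need not preserve edges. For $n>2k$, the family of CISes is exactly the information that $G^{(k)}$ retains.

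3) **Knowledge of $k$.** The same Johnson graph is both $K_n^{(k)}$ and $K_{1,n}^{(k+1)}$. In general, therefore, $k$ must be supplied.

## 5. Applications

We now pass from CISes to edges. Call distinct nodes $u,v$ *$k$-twins* if, for every CIS $s$, the set $s\cup N(s)$ contains both or neither.

**Theorem 7.** *Suppose $G$ and $H$ have the same nodes and the same CISes.*

*(a) If $u,v$ are not $k$-twins in $G$, they are adjacent in $G$ exactly when they are adjacent in $H$.*

*(b) If $n\ge4k-5$, every edge of $G$ that lies in no triangle is an edge of $H$. For every $k\ge3$, this fails when $n=4k-8$.*

Part (a) is a form of an edge test used in [5].

**Corollary 8.** *Let $n>2k$, and assume one of the following:*

1. *$G$ has no $k$-twins, and $H$ is arbitrary;*
2. *$G$ and $H$ are triangle-free, and $n\ge4k-5$;*
3. *neither $G$ nor $H$ has a cycle of length at most $k$.*

*Then every isomorphism $G^{(k)}\to H^{(k)}$ is induced by a unique isomorphism $G\to H$. In particular, $\operatorname{Aut}(G^{(k)})\cong\operatorname{Aut}(G)$.*

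**Remark:** Condition 1 holds if, for every node $v$, the non-neighbors of $v$ form a connected set of at least $k$ nodes that contains a neighbor of every $u\ne v$. The random graph $G(n,1/2)$ has this property with high probability when $k\le(1/2-\varepsilon)n$; see [4, Section 6]. For such networks, one unlabeled CIS relationship graph determines the motif concentrations of every size.

**Corollary 9.** *(a) If $n>2k$ and $G$ has no $k$-twins, then $G$ can be computed up to isomorphism from $k$ and the unlabeled graph $G^{(k)}$, in time polynomial in $k$ and the size of $G^{(k)}$.*

*(b) One can decide in polynomial time whether a given graph is the 3-node CIS relationship graph of a connected network.*

## 6. Related Work

Wang et al. [1] proved that $G^{(k)}$ is connected and usually non-bipartite. Bressan [2] bounded the mixing time of the variant in which adjacent CISes must have a connected intersection. Exchange arguments like the proof of Theorem 1 are standard in CIS enumeration [6, 7].

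Two cases of Theorem 5 are classical. One is $k=2$ [3]. The other is the case of complete networks, where it describes the automorphisms of Johnson graphs [8]. Whitney-type questions have also been studied for path graphs [9], link graphs [10] and token graphs [11]. A token graph has all $k$-sets as vertices and records $G$ in its adjacencies. A CIS relationship graph records $G$ only through which $k$-sets are present.

The closest work starts from the labeled family $C^{(k)}(G)$. Bastide et al. [4, Theorems 2 and 7] proved that distinct connected graphs on the same $n\ge2k-1$ nodes, neither having a cycle of length at most $k$, have different families. They also gave a polynomial-time test of whether a family of triples is the family of connected triples of a graph [4, Lemma 1]. Kluk, La and Piecyk [5] proved uniqueness among triangle-free graphs for sufficiently large $n$. For $n>2k$, Theorem 5 removes the need for labels from these uniqueness results. Theorem 7(b) gives a threshold linear in $k$ for the latter one.

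Several of our tools have earlier forms. The two triangle types and rule (T1) are known for induced subgraphs of Johnson graphs [12]. A matroid is determined by its basis graph up to loops, coloops and duals of components [13]. Chepoi [14] uses classes of edges to construct isometric embeddings into Johnson graphs. These results do not cover CIS families, whose natural embeddings need not be isometric, as a long path shows. A node with several sides is a version of Carmesin's local cutvertex [15], and the idea of exposing local separators in a cover appears in [16].

## 7. Conclusions

The unlabeled graph $G^{(k)}$ determines all $k$-node CISes of a connected network with more than $2k$ nodes. For smaller networks, complementation is the only ambiguity. One quantitative question remains open here: we do not know whether $4k-5$ can be lowered to $2k-1$ in Theorem 7(b) when both networks are triangle-free.

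## Appendix

A node $x$ of a connected set $W$ is *removable* if $W-x$ is connected.

**Lemma A.1.** *Let $W$ be a connected set with at least two nodes.*

*(a) Any nonempty connected subset of $W$ can be grown to $W$ through connected sets, one node at a time.*

*(b) $W$ has at least two removable nodes. If it has exactly two, it induces a path with these nodes as its ends.*

*(c) For $m\ge2$, a set of $m+1$ nodes is connected exactly when at least two of its $m$-subsets are connected.*

*Proof.* For (a), repeatedly add a neighbor in $W$. For (b), the leaves of a spanning tree are removable. If $G[W]$ has a node of degree at least three, some spanning tree has at least three leaves. Otherwise $G[W]$ is a path or a cycle, and every node of a cycle is removable. Part (c) follows from (b) and the fact that a union of two intersecting connected sets is connected. ∎

In particular, the entering nodes of arcs with tail $s$ are exactly the nodes $y\in N(s)$. The corresponding heads are the sets $s+y-x$, where $x\ne y$ is removable in $s+y$.

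**Lemma A.2.** *The graph induced by $X(s)$ is disconnected if and only if $s$ is a corridor. In that case all triangles through $s$ are lower.*

*Proof.* Distinct neighbors $s-x+y$ and $s-x'+y'$ are adjacent exactly when $x=x'$ or $y=y'$. For each $y\in N(s)$, the neighbors containing $y$ form a nonempty clique $K_y$. Say that $y$ *blocks* $x$ if $x$ is its only neighbor in $s$. If a removable node $x$ of $s$ is blocked by neither $y$ nor $y'$, the edge between $s-x+y$ and $s-x+y'$ joins $K_y$ to $K_{y'}$.

Suppose $K_y$ and $K_{y'}$ lie in different components. Then every removable node is blocked by $y$ or $y'$. By Lemma A.1(b), $s$ is a path whose ends $p,q$ are blocked by $y,y'$ respectively. If some $z\in N(s)$ blocked neither end, $K_z$ would be joined to both cliques. Hence $s$ is a corridor.

Conversely, let $s$ be a corridor with ends $p,q$. Its neighbors are the sets $s-q+y$ with $y$ attached to $p$, and the sets $s-p+y'$ with $y'$ attached to $q$. These form two nonempty cliques with no edge between them. Each triangle through $s$ has common intersection $s-p$ or $s-q$, so it is lower. ∎

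### Proof of Theorem 1

A step replaces one node, so disjoint CISes are at distance at least $k$.

Let $v\in s\cap t$. Order $s$ as $a_1,\dots,a_k$ and $t$ as $b_1,\dots,b_k$, with $a_1=b_1=v$, so that all prefixes $S_i=\{a_1,\dots,a_i\}$ and $T_j=\{b_1,\dots,b_j\}$ are connected. For fixed $j$, the sets $S_i\cup T_j$ are connected and nested. Their sizes rise from $j$ to at least $k$ in increments of at most one. Let $s_j$ be the unique set of size $k$ among them. Then $s_1=s$ and $s_k=t$.

For $j<k$, take the least $i$ with $s_j=S_i\cup T_j$. Then $i\ge2$, and $D=S_{i-1}\cup T_j$ is a connected set of size $k-1$ containing $v$. If $b_{j+1}\in s_j$, then $s_{j+1}=s_j$. Otherwise $s_{j+1}=D+b_{j+1}$ and $s_j\cap s_{j+1}=D$. Deleting consecutive repetitions gives the required walk, of length at most $k-1$. ∎

### Proof of Theorem 2

Write an edge as $\{D+a,D+b\}$. The third vertex of a lower triangle on it has the form $D+c$, and that of an upper triangle has the form $D+a+b-d$ with $d\in D$. Two sets of the same form are adjacent. Sets of different forms share only $k-2$ nodes. Thus the true typing satisfies (T1), and Lemma A.2 gives (T2).

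Take another consistent typing, and call a triangle *wrong* if its type differs from the true one. By (T1), a triangle sharing an edge with a wrong triangle is wrong.

Let $s$ lie on a wrong triangle. By (T2), $X(s)$ is connected. The triangles through $s$ correspond to the edges inside $X(s)$, so all of them are wrong. Moreover, $X(s)$ has no isolated vertex, so every neighbor of $s$ lies on one of these triangles.

Since $G^{(k)}$ is connected, these conclusions hold at every vertex. All triangles are therefore wrong, and Lemma A.2 excludes corridors. ∎

### Proof of Theorem 3

Linked arcs in an upper triangle have the same tail and entering node, hence the same gate. Linked arcs in a lower triangle have the form $(D+a,D+y)$ and $(D+b,D+y)$. Since $D+y$ is connected, $y$ has a neighbor in $D$. Both tails contain it, so the gates again agree.

For the converse, fix $y$ and let $s\in A(y)$. Distinct arcs with tail $s$ and entering node $y$ are linked, since their heads lie in $s+y$. Write $[s]$ for their class under chains of links.

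Suppose $s,s'\in A(y)$ share a neighbor $u$ of $y$. Take the walk of Theorem 1 with $v=u$. Its sets contain $u$ and avoid $y$, so they belong to $A(y)$. For consecutive sets $r,r'$, the set $t=(r\cap r')+y$ is a CIS, and the arcs $(r,t),(r',t)$ are linked. Hence $[s]=[s']$. By the definition of sides, any two members of $A(y)$ meeting the same side are joined by a chain of such pairs. ∎

### Proof of Theorem 4

Let $g=(y,P)$, and call the edges from $y$ to $P$ *crossed*. Define $\tilde G$ on $V(G)\times\mathbb Z_2$ as follows. A crossed edge $uv$ gives the edges from $(u,i)$ to $(v,i+1)$. Any other edge $uv$ gives the edges from $(u,i)$ to $(v,i)$. We first show that $\tilde G^{(k)}\cong\Gamma_g$.

*Every cycle of length at most $k+1$ has an even number of crossed edges.* Only cycles through $y$ need checking. Let $u,u'$ be the neighbors of $y$ on such a cycle, and suppose $u\in P$. Then $u$ lies in a CIS avoiding $y$, so its component in $G-y$ has at least $k$ nodes. The cycle without $y$ is a path on at most $k$ nodes in this component. By Lemma A.1(a), it extends to a CIS avoiding $y$. This CIS contains $u$ and $u'$, so $u'\in P$.

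Consequently, if $W$ is connected and $|W|\le k+1$, the preimage of $G[W]$ consists of two disjoint copies of it with no edge between them. Any connected set of at most $k+1$ nodes of $\tilde G$ projects onto such a set $W$. It lies in one of the two copies, so it equals that copy.

The CISes of $\tilde G$ are thus the two lifts of each CIS $s$ of $G$. If $y\notin s$, let $(s,i)$ denote $s\times\{i\}$. If $y\in s$, let it denote the lift containing $(y,i)$.

Lifts of $s$ and $t$ are adjacent exactly when $s,t$ are adjacent and both lifts lie in one copy of $s\cup t$. If $y$ belongs to both sets or to neither, this means that the indices agree. If $y\in t\setminus s$, it means that the indices differ when $s$ meets $P$ and agree otherwise. This is the definition of $\Gamma_g$.

(a) By Theorem 1 applied to $\tilde G$, condition (1) says

$$\tilde t\cap\tilde t'\ne\emptyset,\qquad \tilde s\cap\tilde t'=\emptyset,\qquad \tilde t\cap\tilde s'=\emptyset. \tag{2}$$

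A node of $\tilde t\cap\tilde t'$ lies in neither tail, so it is the entering node of both lifted arcs. Its projection is the entering node of both original arcs.

(b) Let $(s,t)$ have gate $g$, and let $(s',t')$ have another gate of $y$. Lift both arcs so that their heads contain $(y,0)$. Then $\tilde s=s\times\{1\}$ and $\tilde s'=s'\times\{0\}$. These tails are disjoint and avoid $(y,0)$. Each head is contained in its tail together with $(y,0)$. Hence (2) holds, and so does (1). ∎

### Proof of Theorem 5

Pulling back the true typing of $H^{(k)}$ gives a consistent typing of $G^{(k)}$. By Theorem 2, $\phi$ either preserves all types or reverses all types. If there are no triangles, we regard it as preserving types.

Define a bijection $\phi_*$ on arcs by

$$
\phi_*(s,t)=
\begin{cases}
(\phi s,\phi t)&\text{if $\phi$ preserves types},\\
(\phi t,\phi s)&\text{if $\phi$ reverses types}.
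\end{cases}
$$

In both cases, two arcs are linked exactly when their images are. By Theorem 3, $\phi_*$ matches the gates of $G$ bijectively with those of $H$. The cover $\Gamma_g$ depends only on the undirected edges underlying the arcs with gate $g$, so $\phi$ lifts to an isomorphism between the covers of matched gates. Theorem 4(b) in $G$, followed by Theorem 4(a) in $H$, gives the following in both cases.

> $(*)$ If $(s,t)$ and $(s',t')$ have the same entering node and different gates, then $(\phi s,\phi t)$ and $(\phi s',\phi t')$ have the same entering node.

**Case 1: $\phi$ preserves types.** By the matching of gates and $(*)$, arcs with equal entering nodes have images with equal entering nodes. The same holds for $\phi^{-1}$. So there is a bijection $\sigma$ between the free nodes such that $y$ enters along $(s,t)$ exactly when $\sigma y$ enters along $(\phi s,\phi t)$. Reversing arcs gives the same statement for leaving nodes.

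For each free $y$, the quantity

$$\mathbf 1(y\in s)-\mathbf 1(\sigma y\in\phi s)$$

is therefore unchanged along every edge of $G^{(k)}$. It is zero at the head of an arc with entering node $y$, so it is zero everywhere. In particular, $s$ and $\phi s$ have equally many free nodes, and hence $|F(G)|=|F(H)|$. Extend $\sigma$ by any bijection of the fixed nodes. The extension induces $\phi$.

**Case 2: $\phi$ reverses types.** By Theorem 2, $G$ has no corridor. We claim that no node has two gates.

Suppose $y$ has at least two. Take any $s\in A(y)$, and an arc $(s',t')$ with entering node $y$ whose tail meets a different side. If $s+y$ had two removable nodes $a,b$ other than $y$, then

$$s,\qquad t_a=s+y-a,\qquad t_b=s+y-b$$

would form an upper triangle. By $(*)$, both $(\phi s,\phi t_a)$ and $(\phi s,\phi t_b)$ would have the same entering node as $(\phi s',\phi t')$. The image triangle would also be upper, contrary to reversal. Lemma A.1(b) now gives:

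> $(**)$ For every $s\in A(y)$, the set $s+y$ induces a path with end $y$.

Take one such path $y,p_1,\dots,p_k$, and put $t=\{y,p_1,\dots,p_{k-1}\}$. Let $z\in N(t)$. If $z$ is adjacent to some $p_i\in t$, then $t-y+z\in A(y)$. By $(**)$, its only neighbor in $t$ is then $p_{k-1}$. Otherwise its only neighbor in $t$ is $y$.

The node $p_k$ is of the first kind. Any node in a side of $y$ not met by $\{p_1,\dots,p_k\}$ lies outside $t$ and is adjacent to $y$, so it is of the second kind. Thus $t$ is a corridor, a contradiction. This proves the claim, and applying it to $\phi^{-1}$ proves it for $H$.

The matching of gates is now a bijection $\sigma$ between the free nodes. The node $y$ enters along $(s,t)$ exactly when $\sigma y$ leaves along $(\phi s,\phi t)$, and it leaves exactly when $\sigma y$ enters. So

$$\mathbf 1(y\in s)+\mathbf 1(\sigma y\in\phi s)$$

is constant. Its value at the head of an arc with entering node $y$ is one. Hence $\phi(s)=F(H)\cup\sigma(V(G)\setminus s)$.

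**Sizes and uniqueness.** For a complementing map, counting gives $k=|F(H)|+|V(G)|-k$. Its inverse is also complementing, which gives the other identity.

Now let $n>2k$, so that $\phi$ is induced. An inducing bijection is determined on free nodes, because it maps the entering node of each arc to that of its image. It remains to show that there is at most one fixed node.

If $y$ is fixed, every component of $G-y$ has at most $k-1$ nodes. Suppose $y'\ne y$ is also fixed. A shortest path from any node to $\{y,y'\}$ avoids one of these two nodes. So $V(G)$ is covered by the component of $y$ in $G-y'$ and the component of $y'$ in $G-y$. This gives $n\le2k-2$, a contradiction. ∎

### Proof of Theorem 6

There are polynomially many triangles and arcs, and each cover is twice the size of $\Gamma$. The time bound follows.

Let $\Gamma\cong G^{(k)}$. By Theorem 2 there are at most two consistent typings, including the true one. For the true typing, Step 1 finds the gates by Theorem 3. Step 2 then groups the arcs exactly by entering node, by Theorem 4.

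The edges underlying the class of $y$ are exactly those joining CISes that contain $y$ to CISes that do not. The CISes containing $y$ induce a connected subgraph, by Theorem 1, and include all heads of the class. So Step 3 recovers the free nodes of every CIS, and Step 4 restores the fixed nodes. ∎

### Proof of Theorem 7

By Lemma A.1(c), $G$ and $H$ have the same connected sets of every size at least $k$, as observed in [4]. In particular, $N(s)$ is the same in both graphs for every CIS $s$.

(a) After exchanging $u$ and $v$ if necessary, choose $s$ so that $s\cup N(s)$ contains $u$ but not $v$. In either graph, $uv$ is an edge exactly when $s\cup\{u,v\}$ is connected.

(b) Suppose $uv\in E(G)\setminus E(H)$ lies in no triangle of $G$. The edges of $G$ incident with $u$ or $v$ form a tree. Extend it to a spanning tree and delete $uv$. This partitions the nodes into sets $U\ni u$ and $W\ni v$, both connected in $G$, such that $u$ is the only $G$-neighbor of $v$ in $U$, and $v$ is the only $G$-neighbor of $u$ in $W$.

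We claim that $|U|\le2k-3$. We may assume $|U|\ge k$, so $U+v$ is connected in $H$. Let $U_1$ be the component of $v$ in $H[U+v-u]$, and put $U_2=(U+v)\setminus U_1$.

- Since $uv\notin E(H)$, the set $U_1$ contains a node besides $v$. But $v$ is isolated in $G[U_1]$. So $U_1$ is connected only in $H$, and $|U_1|\le k-1$.
- The set $U_2$ is connected in $H$, contains $u$, and contains no $H$-neighbor of $v$. If $|U_2|\ge k$, it would be connected in $G$, and $U_2+v$ would be connected only in $G$. So $|U_2|\le k-1$.

Thus $|U|+1\le2k-2$, proving the claim. By symmetry $|W|\le2k-3$, and hence $n\le4k-6$.

For the counterexample, take $G=K_{2k-4,2k-4}$ and an edge $uv$. Form $H$ by deleting $uv$ and joining each of $u,v$ to $k-2$ other nodes of its own part. A $k$-set inside one part is disconnected in both graphs.

A $k$-set meeting both parts is connected in $G$. It remains connected without $uv$ unless it contains both $u$ and $v$ and one of them, say $u$, is alone in its part. In that case it contains $k-2$ other nodes from the part of $v$. Only $k-3$ other nodes of that part are nonadjacent to $v$ in $H$, so the set is connected in $H$. ∎

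### Proofs of Corollaries 8 and 9

For Corollary 8, use Theorem 5 to identify the two node sets, so that $G$ and $H$ have the same CISes. Then $G=H$. This follows from Theorem 7(a) in case 1, from Theorem 7(b) applied in both directions in case 2, and from the result of [4] stated in Section 6 in case 3.

For Corollary 9(a), run Algorithm 1. On each output family, apply the edge test from the proof of Theorem 7(a), using Lemma A.1(c) to decide connectivity of sets of size $k+1$ and $k+2$. Discard the family if the test cannot be applied to some pair. Keep the resulting graph if every member of the family is connected and every connected set obtained from a member by one exchange is also a member.

A retained graph is connected, so its CIS relationship graph is connected, and these checks show that the family is its full list of CISes. The true family yields $G$ and passes. Any retained graph is isomorphic to $G$ by Corollary 8.

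For Corollary 9(b), reject disconnected inputs and accept the single vertex. Otherwise run Algorithm 1 with $k=3$ and apply the test of [4, Lemma 1] to each output family. Theorem 6 and the check in Step 4 show that the input has the required form exactly when some family passes. ∎
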